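\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\rad}{\mathrm{rad}}
\newcommand{\stab}{\mathrm{stab}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\mov}{\mathrm{mov}}
\begin{document}

\title{Order-Optimal Energy-Efficient Channel Access with Bounded Budget Violation in Unknown Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cognitive radio picks $k$ of $K$ channels in each of $n$ timeslots and must respect long-term power budgets. It sees losses and power costs only on the channels it picks. The mean costs are unknown, and the radio is not told whether the losses are stochastic, contaminated, or set by a jammer. Zhou, Hu, Jiang and Wu stated regret bounds of $O(k\sqrt{nK\ln K})$ under jamming and $O(kK\ln^3 n/\Delta)$ in the stochastic regime, with budget violation $O(n^{3/4})$. We give one algorithm whose expected violation is bounded independently of $n$ in every regime, provided the budgets can be met with some unknown margin $\rho>0$. Against the best feasible randomized strategy, its adversarial regret is $O((k/\rho)\sqrt{kKn})$, with no logarithmic factor. On every nondegenerate stochastic instance its regret is $O(\sum_f(1+\Lambda)^2\ln n/\Delta_f)$ plus a term of order $\ln\ln n$, where the $\Delta_f$ are the reduced costs of the unused channels and $\Lambda$ is the total price of the budgets. Contamination costs only its total amount. We prove lower bounds that match both regret rates, including their dependence on $k$, $K$, $\rho$, $\Lambda$ and the gaps. If the radio may stay silent, the same rates hold with no violation at all.
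\end{abstract}

\begin{IEEEkeywords}
Energy efficiency, cognitive radio, jamming, combinatorial semi-bandits, long-term constraints.
\end{IEEEkeywords}

\section{Introduction}

A secondary user in a cognitive radio network learns which channels are worth using by transmitting on them. Channel quality may follow a fixed distribution, suffer occasional disturbances, or be controlled by a jammer. The user rarely knows which case applies. It also has an energy budget, and it must learn the cost of each channel as it goes.

Zhou, Hu, Jiang and Wu \cite{ZHJW} modeled this task as a combinatorial semi-bandit with a long-term constraint. Their main results, Theorems 1 and 7 there, state regret $4k\sqrt{nK\ln K}$ in the adversarial regime and $O(kK\ln^3 n/\Delta)$ in the stochastic regime. In both, the budget is exceeded by $O(n^{3/4})$.

When the budget is binding, the violation matters as much as the regret. The best strategy then mixes channel sets, and each unit of extra power buys a fixed reduction in loss. Overspending can therefore hide regret, while underspending causes it. To keep both quantities small, a learner must steer its total consumption to the budget far more accurately than the $\sqrt n$ noise in that total. A jammer must not be able to exploit the steering.

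Our contributions are as follows.

\emph{1)} We reduce the violation from $O(n^{3/4})$ to a constant in all regimes, with adversarial regret $O((k/\rho)\sqrt{kKn})$ (Theorem 1). The algorithm does not know the feasibility margin $\rho$.

\emph{2)} The same algorithm has regret $O(\ln n)$ on nondegenerate stochastic instances. Each unused channel contributes in inverse proportion to its own gap (Theorem 2). An unknown amount of contamination enters additively (Theorem 3).

\emph{3)} Both rates are of optimal order. Neither the factor $1/\rho$ nor the nondegeneracy assumption can simply be dropped (Theorem 4).

\emph{4)} The upper bounds allow several budgets and structured channel sets, and they extend to budgets that may never be exceeded (Corollary 5).

Section II reviews earlier work and Section III defines the problem. Section IV gives the algorithm and Section V states the results. Sections VI and VII contain the proofs, and Section VIII concludes.

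\section{Related Works}

Without budgets, simultaneous stochastic and adversarial guarantees are well understood. The algorithm of \cite{ZHJW} builds on EXP3++ \cite{SS14}. The self-bounding technique \cite{WL18,ZS21} later gave optimal rates, and Zimmert, Luo and Wei \cite{ZLW19} obtained them for semi-bandits.

With long-term constraints, the $O(n^{3/4})$ violation rate goes back to \cite{MJY12}. For bandits with adversarial losses and unknown stochastic costs, recent algorithms attain $\tilde O(\sqrt n)$ regret and violation \cite{BCCF24,SKCMG26}. They do not give logarithmic regret on stochastic instances. In that literature, ``best of both worlds'' refers to stochastic versus adversarial \emph{constraints}. Under adversarial constraints, sublinear regret and violation are in general incompatible \cite{MTY09}. For stochastic losses and a known margin, \cite{LLSY21} combines $\tilde O(\sqrt n)$ regret with eventually zero violation.

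Bandits with knapsacks \cite{BKS18,SS18} admit logarithmic regret on suitable stochastic instances \cite{FJ15,SS21,LSY21}. Li, Sun and Ye \cite{LSY21} prove this for general nondegenerate instances, with a coefficient that is inverse quadratic in a single gap parameter. Their algorithm eliminates arms and has no adversarial guarantee. Rangi, Franceschetti and Tran-Thanh \cite{RFT18} treat both regimes, with $O(\log^2 B)$ stochastic regret for a budget $B$. Their model has one resource and no time limit, so a single arm is essentially optimal. We know of no published algorithm that combines logarithmic regret against a mixed optimum with square-root adversarial regret.

Several of our ingredients are borrowed. Mirror descent on optimistic feasible sets appears in \cite{BCCF24,SKCMG26}. The decomposition of regret into reduced costs and unspent budget is from \cite{LSY21}. Our regularizer is a variant of the hybrid one in \cite{ZLW19}, and the step size is handled by stabilization \cite{FHPF22}. The confidence radii are those of MOSS \cite{AB09}, and the loss estimates use implicit exploration \cite{KNVM14}. Doubly exponential schedules for revising a budget come from revenue management \cite{BW20}; a two-sided schedule appears in \cite{LWZ24}. The main new step is a self-bounding analysis against a fractional optimum that moves as the costs are learned (Lemma 7).

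\section{Problem Formulation}

\subsection{Communication Model}

A strategy is a vector in $\{0,1\}^K$ with exactly $k$ ones. We assume that the convex hull of the allowed strategies has the form
\[
X=\{x\in[0,1]^K: Fx=\one\}
\]
for some matrix $F$, and that $X$ meets $(0,1)^K$. The model of \cite{ZHJW} allows all $k$-subsets, which is the case $F=\one^\top/k$ with $k<K$. Assignments of radios to channels are another example.

In slot $t$ the user picks $x_t\in X$ and draws a strategy $A_t$ with mean $x_t$. The environment produces losses $\ell_t\in[0,1]^K$, equal to one minus the normalized energy efficiencies. It also produces a cost matrix $P_t\in[0,1]^{d\times K}$ with one row per budget; in \cite{ZHJW}, $d=1$. The user observes the entries of $\ell_t$ and $P_t$ on the selected channels.

The matrices $P_t$ are identically distributed with unknown mean $P$, and each is independent of the past. The losses may depend on the past and on $P_t$. Given the past, $A_t$ is independent of $(\ell_t,P_t)$. We write $\E_t$ for expectation given everything before slot $t$, and put $\mu_t=\E_t\ell_t$.

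\subsection{Constrained Regret Minimization}

The horizon $n$ and the per-slot budget $b\in[0,k]^d$ are known. Let $X_b=\{x\in X:Px\le b\}$ and $S_t=\sum_{s\le t}(P_sA_s-b)$. The regret and the violation are
\[
R_n=\max_{x\in X_b}\E\sum_{t=1}^n\ip{\ell_t}{A_t-x},\qquad V_n=\E\,\|[S_n]_+\|_\infty .
\]
As in the theorems of \cite{ZHJW}, the violation concerns the power actually spent, and the positive part is inside the expectation. Inequalities, maxima and positive parts of vectors are coordinatewise.

The \emph{margin} is $\rho=\max_{x\in X}\min_j(b-Px)_j\le k$, attained at a point $x^\circ$. Except in Proposition 6, we assume $\rho>0$.

\subsection{The Regimes of the Environment}

\subsubsection{Adversarial regime} The losses are arbitrary. This covers oblivious and adaptive jammers, on all channels or on some of them.

\subsubsection{Stochastic regime} Here $\mu_t=\mu$ for all $t$. We call $(\mu,P,b)$ \emph{nondegenerate} if two conditions hold. First, $\min_{x\in X_b}\ip{\mu}{x}$ has a unique solution $x^*$. Second, the number of budgets tight at $x^*$ equals the dimension of the smallest face of $X$ containing $x^*$. This is the usual assumption \cite{LSY21}, and it holds for almost every feasible $(\mu,b)$.

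Let $J$ be the set of tight budgets. Let $\cK_0$, $\cK_1$ and $\cK_*$ contain the channels with $x_f^*=0$, $x_f^*=1$ and $0<x_f^*<1$, and put $\cS=\cK_1\cup\cK_*$. Every solvable linear program has a strictly complementary pair of primal and dual solutions \cite{GT56}. Hence there are $\lambda\in\mathbb R_+^d$ and $\nu$ such that $\lambda_j>0$ exactly for $j\in J$, and
\[
r=\mu+P^\top\lambda-F^\top\nu
\]
is positive on $\cK_0$, negative on $\cK_1$ and zero on $\cK_*$. Fix such a pair and define
\[
\Delta_f=|r_f|,\qquad \Lambda=\|\lambda\|_1,\qquad \cH=(1+\Lambda)^2\sum_{f\in\cK_0}\frac1{\Delta_f}.
\]

\subsubsection{Contaminated stochastic regime} Given a nondegenerate $(\mu,P,b)$, the contamination of an arbitrary loss process is
\[
C_n=\E\sum_{t=1}^n\chi_t,\qquad \chi_t=\max_{x,x'\in X}\ip{\mu_t-\mu}{x-x'}\le 2k\|\mu_t-\mu\|_\infty .
\]
A disturbance that shifts all channels equally contributes nothing to $C_n$.

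Throughout, $c$ denotes constants that depend only on $d$. The letter $\kappa$ denotes constants that depend on $X,\mu,P,b,\lambda,\nu$, but not on $n$ or on the loss process. Both may change from line to line.

\section{The Block-Settled Mirror Descent Algorithm}

The algorithm divides time into blocks. In each block it runs mirror descent under optimistic cost estimates and records how far its consumption departs from its plan. The next block settles the difference by adjusting its own budget.

\emph{Blocks.} Put $n_0=n$, and $n_{p+1}=\lceil n_p^{3/4}\rceil$ as long as $n_p>2^{16}$. Let $n_L$ be the last term. The block lengths $T_1,T_2,\dots$ are
\[
n_L,\dots,n_1,\quad n-2\sum_{p=1}^L n_p,\quad n_1,\dots,n_L .
\]
Since $n_{p+1}\le\min\{n_p/8,\,n_p^{4/5}\}$, the following facts hold.
\begin{itemize}
\item[(B1)] Of two adjacent lengths, each is at most the $4/3$ power of the other.
\item[(B2)] The lengths fall by a factor of at least $5$ at each step away from the middle. The first and last are at most $2^{16}$.
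\item[(B3)] $\sum_i\ln T_i\le 9\ln n$, and there are $O(\ln\ln n)$ blocks.
\end{itemize}
Inside a block of length $T$, we number the rounds $t=1,\dots,T$.

\emph{Cost estimates.} Let $\bar P_{jf}(m)$ be the average of the first $m$ observations of cost $j$ on channel $f$, counted from the start of the whole run. Let $N_{t,f}$ be the number of such observations before round $t$. With $M=kT/K$ and $\ln_+=[\ln]_+$, define
\[
\rad(m)=\sqrt{\frac{5\ln_+(M/m)}{m}},\qquad
(\Gamma_t)_{jf}=\max\Big\{0,\ \max_{1\le m\le N_{t,f}}\big(\bar P_{jf}(m)-\rad(m)\big)\Big\}.
\]
The entries of $\Gamma_t$ lie in $[0,1]$ and are nondecreasing within a block.

\emph{Decision sets.} We give each budget a slack coordinate:
\[
\cZ(\Gamma,b')=\{z=(x,w)\in X\times[0,1]^d:\ \Gamma x+4k(\one-w)=b'\}.
\]
Thus $w_j=1$ means that budget $j$ is planned to be used in full. Our budgets satisfy $b'\le(k+1)\one$, so $w\ge\one/2$ on these sets. The regularizer is $\psi(z)=\sum_{p=1}^{K+d}\phi(z_p)$, where
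\[
\phi(a)=-2(\sqrt a-a)-\tfrac32\big((1-a)^{2/3}-(1-a)\big).
\]
Let $D$ be the Bregman divergence of $\psi$. Loss vectors are padded with $d$ zeros when paired with $z$.

\medskip
\noindent\textbf{Algorithm 1.} Set $Q_0=0$. For each block $i$, put $T=T_i$ and $b'=b-\max\{Q_{i-1}/T,-\one\}$. For $t=1,\dots,T$:
\begin{enumerate}
\item Compute $\Gamma_t$ and $\cZ_t=\cZ(\Gamma_t,b')$.
\item If no $x\in X$ satisfies $\Gamma_tx<b'$, call the round \emph{stalled} and let $x_t$ minimize $\max_j(\Gamma_tx-b)_j$ over $X$. Otherwise set
\[
z_t=(x_t,w_t)=\arg\min_{z\in\cZ_t}\ \sqrt{t-1}\,D(z,z'_{t-1})+(\sqrt t-\sqrt{t-1})\,\psi(z).
\]
The first term is absent when $t=1$.
\item Draw $A_t$ with mean $x_t$, and put $\hat\ell_{t,f}=\ell_{t,f}A_{t,f}/(x_{t,f}+1/T)$.
\item If the round is not stalled, set $z'_t=\arg\min_{z\in\cZ_t}\ip{\hat\ell_t}{z}+\sqrt t\,D(z,z_t)$.
\end{enumerate}
Let $Q_i(t)=\sum_{s\le t}(P_sA_s-\Gamma_sx_s)$, and pass $Q_i=Q_i(T)$ to the next block.
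\medskip

Since $\Gamma_t$ is nondecreasing, a stall lasts until the end of its block. In any other round $\cZ_t$ meets the open cube. Both minimizers then lie in the open cube, because $\phi'$ is unbounded at $0$ and $1$. A round requires one linear program, at most two convex programs in $K+d$ variables, and a decomposition of $x_t$ into strategies.

\section{Performance Results}

\subsection{Adversarial Regime}

\textbf{Theorem 1.} For every loss process and every $n$, Algorithm 1 satisfies
\[
R_n\le c\,\frac k\rho\sqrt{kKn},\qquad
V_n\le c\,\min\Big\{\sqrt{kKn},\ \frac{(kK)^{3/2}}{\rho^2}\Big\}.
\]

When the margin per channel, $\rho/k$, is a constant, the regret is $O(\sqrt{kKn})$. This is smaller than the bound of \cite{ZHJW} by a factor of order $\sqrt{k\ln K}$. The violation bound also applies in the two regimes below.

\subsection{Stochastic Regime}

\textbf{Theorem 2.} On every nondegenerate stochastic instance and for all $n\ge3$, Algorithm 1 satisfies
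\[
R_n\le c\,\cH\ln n+\kappa\ln\ln n .
\]

The conditioning of the linear program affects only the second term. Suppose that all $k$-subsets are allowed and no budget is tight. Then $\Lambda=0$, and we may choose $\nu$ so that $\cH\le2(K-k)/\Delta$, where $\Delta$ separates the $k$-th and $(k+1)$-st smallest mean losses. The corresponding bound in \cite{ZHJW} is $O(kK\ln^3n/\Delta)$.

\subsection{Contaminated Stochastic Regime}

\textbf{Theorem 3.} For every nondegenerate $(\mu,P,b)$, every loss process and all $n\ge3$, Algorithm 1 satisfies
\[
R_n\le c\,\cH\ln n+c\,C_n+\kappa\ln\ln n .
\]

\subsection{Optimality}

\textbf{Theorem 4.} Let all $k$-subsets be allowed.

(a) Let $d=1$, $K\ge33k$, $0<\rho\le k/4$ and $n\ge kK/\rho^2$. For every algorithm there is a stochastic instance with margin $\rho$ on which
\[
\frac{2\rho}{k}R_n+V_n\ge\frac{\sqrt{kKn}}{400}.
\]

(b) Suppose an algorithm has $\max\{R_n,V_n\}=O(n^{3/4})$ on every instance with independent Bernoulli losses and costs and positive margin. Take such an instance that is nondegenerate, has $J\ne\emptyset$, and has all means in $[1/4,3/4]$. Then
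\[
\liminf_{n\to\infty}\frac{R_n+\Lambda V_n}{\ln n}\ge\frac{(1+\Lambda)^2}{160(d+1)}\sum_{f\in\cK_0:\ \Delta_f\le(1+\Lambda)/16}\frac1{\Delta_f}.
\]

(c) There is a degenerate stochastic instance with a unique optimum and $\rho=1/2$ on which every algorithm has $R_n+V_n\ge\sqrt n/6$ for all $n$.

By (a), any algorithm with violation below $\sqrt{kKn}/800$ has worst-case regret $\Omega((k/\rho)\sqrt{kKn})$. By (b), the coefficient in Theorem 2 is optimal up to a factor depending only on $d$, on each such instance whose gaps are at most $(1+\Lambda)/16$. Both lower bounds apply even to algorithms designed for stochastic losses alone.

\subsection{Further Discussion: Hard Budgets and Zero Margin}

Suppose the user may stay silent in a slot, at no cost and with loss $k$.

\textbf{Corollary 5.} Run Algorithm 1, but stay silent from the first slot at which some total budget $nb_j$ has less than $k$ left. Then no budget is ever exceeded, and the regret bounds of Theorems 1--3 still hold.

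The next statement covers instances without a margin. It is in the spirit of \cite{BCCF24}, and we include it because \cite{ZHJW} does not assume a margin.

\textbf{Proposition 6.} Assume only that $X_b\neq\emptyset$. Run a single block with $T=n$, $b'=b+\one/n$ and $\rad(m)=\sqrt{2\ln(Kn)/m}$. Then $R_n\le c\sqrt{kKn}$ and $V_n\le c\sqrt{kKn\ln(Kn)}$ for every loss process.

\section{Proofs of the Regret and Violation Bounds}

We begin with three lemmas about a single block of length $T$. The successive cost observations of a channel are i.i.d., and we extend them to an infinite sequence by independent draws. Define
\[
\xi_{jf}=\sup_{m\ge1}[\bar P_{jf}(m)-\rad(m)-P_{jf}]_+,\qquad
\eta_f(m)=\max_j\,[P_{jf}-\bar P_{jf}(m)+\rad(m)]_+ ,
\]
and put $e_{t,f}=\max_j[(P-\Gamma_t)_{jf}]_+$. Then $(\Gamma_t-P)_{jf}\le\xi_{jf}$, and $e_{t,f}\le\eta_f(m)$ whenever $1\le m\le N_{t,f}$. At the $(m+1)$-st use of $f$ in the block we have $N_{t,f}\ge m$. Therefore, for every $y>0$,
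\[
\sum_tA_{t,f}[e_{t,f}-y]_+\le\ind\{f\text{ is used in the block}\}+\Xi_f(y),\qquad
\Xi_f(y):=\sum_{m\ge1}[\eta_f(m)-y]_+ .\tag{1}
\]

\textbf{Lemma 1.} For all $y>0$:
\begin{itemize}
\item[(a)] $\Pr(\xi_{jf}>y)\le c(My^2)^{-5}$, and hence $\|\xi_{jf}\|_{L^4}\le c/\sqrt M$;
\item[(b)] $\|\Xi_f(y)\|_{L^4}\le c/y+c\min\{\sqrt M,(\ln T)/y\}$;
\item[(c)] $\max_t\|[Q_i(t)]_+\|_\infty$ has $L^4$ norm at most $c\sqrt{kKT}$.
\end{itemize}

\begin{IEEEproof}
(a) If $\xi_{jf}>y$, then for some $p\ge0$ and some $m\in[2^p,2^{p+1})$,
\[
m(\bar P_{jf}(m)-P_{jf})\ge2^py+\sqrt{5\cdot2^p\ln_+(M/2^{p+1})}.
\]
By the maximal form of Hoeffding's inequality, this has probability at most $e^{-2^py^2}(2^{p+1}/M)^5$ for each $p$. Sum over $p$.

(b) We have
\[
[\eta_f(m)-y]_+\le[\rad(m)-y/2]_++\sum_j[P_{jf}-\bar P_{jf}(m)-y/2]_+ .
\]
By Hoeffding's inequality, each random term has $L^4$ norm at most $cm^{-1/2}e^{-my^2/8}$. These norms sum to at most $c/y$. The deterministic terms sum to at most $\int_0^M\rad(m)\,dm\le c\sqrt M$. Since $\rad(m)\le\sqrt{5\ln T/m}$, they also sum to at most $20(\ln T)/y$.

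(c) Write
\[
Q_i(t)=\sum_{s\le t}(P-\Gamma_s)A_s+\sum_{s\le t}(P_s-P)A_s+\sum_{s\le t}\Gamma_s(A_s-x_s).\tag{2}
\]
The last two sums are martingales with increments bounded by $k$. Their running maxima have $L^4$ norm at most $ck\sqrt T$. By (1), every coordinate of the first sum is at most $kTy+\min\{K,kT\}+\sum_f\Xi_f(y)$. Take $y=M^{-1/2}$ and use (b), noting that $kT/\sqrt M=K\sqrt M=\sqrt{kKT}$.
\end{IEEEproof}

The regularizer satisfies
\[
\phi'(a)=(1-a)^{-1/3}-a^{-1/2}+\tfrac12,\qquad
\phi''(a)=\tfrac12a^{-3/2}+\tfrac13(1-a)^{-4/3},
\]
\[
0\le-\phi(a)\le\min\{2\sqrt a,\ \tfrac32(1-a)^{2/3}\}.\tag{3}
\]
Let $D_\phi$ be its Bregman divergence, and put $h(a,v)=\max_{a'\in[0,1]}\{v(a-a')-D_\phi(a',a)\}$.

\textbf{Lemma 2.} For $a\in(0,1)$,
\[
h(a,v)\le v^2a^{3/2}\ \ (v\ge0),\qquad
h(a,v)\le8v^2a^{3/2}\ \ (v\ge-\tfrac12),\qquad
h(a,v)\le24v^2(1-a)^{4/3}\ \ (v\le\tfrac12).
\]

\begin{IEEEproof}
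The maximizer satisfies $\phi'(a')=\phi'(a)-v$. Moreover $h(a,v)\le v^2/(2\min\phi'')$, with the minimum taken between $a$ and $a'$. If $v\ge0$ then $a'\le a$, which gives the first bound. If $-1/2\le v<0$ then $a^{-1/2}-a'^{-1/2}\le1/2$, so $a'\le4a$. If $v\le1/2$ then similarly $1-a'\le8(1-a)$. These give the other two bounds.
\end{IEEEproof}

For comparators $u_t\in\cZ_t$, define $\Phi_t=\sqrt t\,D(u_t,z'_t)$ and
\begin{align*}
\mov_t&=\sqrt{t-1}\,\big(D(u_t,z'_{t-1})-D(u_{t-1},z'_{t-1})\big),\\
\pen_t&=(\sqrt t-\sqrt{t-1})\big(\psi(u_t)-\psi(z_t)\big),\\
\stab_t&=\ip{\hat\ell_t}{z_t-z'_t}-\sqrt t\,D(z'_t,z_t)\ \ge0 .
\end{align*}
We set $\Phi_0=\mov_1=0$, and $\stab_t=0$ in stalled rounds.

\textbf{Lemma 3.} In a round that is not stalled,
\[
\ip{\hat\ell_t}{z_t-u_t}\le\Phi_{t-1}-\Phi_t+\mov_t+\pen_t+\stab_t .\tag{4}
\]
For every $q$ orthogonal to $\cZ_t-\cZ_t$,
\[
\stab_t\le\sqrt t\sum_ph\big(z_{t,p},(\hat\ell_{t,p}+q_p)/\sqrt t\big).\tag{5}
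\]
In particular, $\E_t\stab_t\le\sqrt{kK/t}$.

\begin{IEEEproof}
In Steps 2 and 4 the objective is $\sqrt t\,\psi$ plus an affine function, and the minimizer lies in the open cube. So the value at $u_t$ exceeds the minimum by exactly $\sqrt t$ times the divergence from $u_t$ to the minimizer. This gives
\[
\sqrt t\,D(u_t,z_t)\le\Phi_{t-1}+\mov_t+\pen_t,\qquad
\Phi_t=\sqrt t\,D(u_t,z_t)-\ip{\hat\ell_t}{z_t-u_t}+\stab_t ,
\]
and (4) follows. Adding $q$ to $\hat\ell_t$ does not change $\stab_t$, so maximizing over each coordinate gives (5). Finally take $q=0$, and use Lemma 2, $\E_t\hat\ell_{t,f}^2\le1/x_{t,f}$ and $\sum_f\sqrt{x_{t,f}}\le\sqrt{kK}$.
\end{IEEEproof}

The loss estimates have a small downward bias. For any $x\in X$ determined before round $t$,
\[
\ip{\mu_t}{x_t-x}\le\E_t\ip{\hat\ell_t}{x_t-x}+\min\{k,K/T\}.\tag{6}
\]
Indeed, $\E_t\hat\ell_{t,f}\le\mu_{t,f}$ and $x_{t,f}(\mu_{t,f}-\E_t\hat\ell_{t,f})\le\min\{x_{t,f},1/T\}$. Over a block, the last term of (6) sums to at most $\min\{kT,K\}\le\sqrt{kKT}$.

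\subsection{The Adversarial Regime}

\textbf{Lemma 4.} If round $\tau$ is not stalled and $x\in X$ satisfies $\Gamma_\tau x\le b'$, then on every sample path
\[
\sum_{t\le\tau}\ip{\hat\ell_t}{x_t-x}\le2(\sqrt{kK}+d)\sqrt T+\sum_{t\le\tau}\stab_t .
\]

\begin{IEEEproof}
Take $u_t=(x,\ \one-(b'-\Gamma_tx)/(4k))\in\cZ_t$. Its slack coordinates lie in $[1/2,1]$ and are nondecreasing in $t$. On $[1/2,1)$ we have $\phi'\ge0$ and $-1\le\phi\le0$. Hence
\[
\mov_t\le\sqrt T\sum_{p>K}\big(\phi(u_{t,p})-\phi(u_{t-1,p})\big),
\]
and these bounds sum to at most $d\sqrt T$. By (3), $\psi(u_t)-\psi(z_t)\le2\sqrt{kK}+d$. Now sum (4).
\end{IEEEproof}

\emph{Proof of Theorem 1.}
\begin{IEEEproof}
Let $x^\sharp\in X_b$ attain the maximum in $R_n$. Using the variables $\xi_{jf}$ of block $i$, set
\[
\zeta_i=\sum_{j,f}\xi_{jf}(x_f^\sharp+x_f^\circ),\qquad
Y_i=\max_t\|[Q_{i-1}(t)]_+\|_\infty+T_i\zeta_i .
\]
The first term of $Y_1$ is zero, and we put $T_0=0$. Lemma 1 and (B1) give
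\[
\|Y_i\|_{L^4}\le c\sqrt{kK}\big(\sqrt{T_{i-1}}+\sqrt{T_i}\big)\le c\sqrt{kK}\,T_i^{2/3}.\tag{7}
\]

\emph{Regret.} Fix block $i$, and write $T=T_i$ and $\theta=Y_i/(\rho T)$. Suppose first that $\theta<1$. Then in every round
\[
\Gamma_tx^\circ<b'\qquad\text{and}\qquad\Gamma_t\big((1-\theta)x^\sharp+\theta x^\circ\big)\le b-(\theta\rho-\zeta_i)\one\le b'.
\]
So no round stalls, and Lemma 4 applies to this mixture. It does not matter that $\theta$ depends on the future, since the lemma holds pathwise. If $\theta\ge1$, we use $\ip{\hat\ell_t}{x_t}\le k$ instead. In both cases
\[
\sum_t\ip{\hat\ell_t}{x_t-x^\sharp}\le c\sqrt{kKT}+\sum_t\stab_t+\theta\Big(kT+\sum_t\ip{\hat\ell_t}{x^\circ}\Big).
\]
Since $\E_t\hat\ell_{t,f}\le1$ and $\E_t\hat\ell_{t,f}^2\le T$, we have $\|\sum_t\hat\ell_{t,f}\|_{L^2}\le2T$. By Cauchy--Schwarz, Lemma 3 and (6), the block contributes at most
\[
c\sqrt{kKT}+3k\|Y_i\|_{L^2}/\rho
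\]
to the regret. Sum over blocks using (7), (B2) and $\rho\le k$.

\emph{Violation.} Let $\widetilde Y_i=Y_i\,\ind\{Y_i\ge\rho T_i/2\}$. In a round of block $i$ that is not stalled, $\Gamma_tx_t-b\le-Q_{i-1}/T_i$. In a stalled round we have $Y_i\ge\rho T_i$, and comparison with $x^\circ$ gives $\Gamma_tx_t-b\le\zeta_i\one$. So in every round
\[
\Gamma_tx_t-b\le(\widetilde Y_i\one-Q_{i-1})/T_i .
\]
If slot $s$ is round $t$ of block $i$, summing this inequality gives
\[
S_s\le\sum_{i'\le i}\widetilde Y_{i'}\one+(1-t/T_i)\,Q_{i-1}+Q_i(t).
\]
The second term is at most $\widetilde Y_i+\rho(T_i-t)/2$ in each coordinate. The third is at most $\widetilde Y_{i+1}+\rho T_{i+1}/2$, or at most $2^{16}k$ in the last block. Therefore
\[
U:=\max_{0\le s\le n}\big\|[S_s-\tfrac\rho2(n-s)\one]_+\big\|_\infty\le2\sum_i\widetilde Y_i+2^{16}k .
\]
By (7) and (B2), $\sum_i\E\widetilde Y_i\le c\sqrt{kKn}$. Also
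\[
\E\widetilde Y_i\le\min\Big\{\E Y_i,\ \frac{8\,\E Y_i^4}{(\rho T_i)^3}\Big\}\le c\min\Big\{\sqrt{kK}\,T_i^{2/3},\ \frac{(kK)^2}{\rho^3T_i^{1/3}}\Big\}.
\]
The two expressions agree at $T_i=(kK)^{3/2}/\rho^3$. By (B2), the sum over $i$ is at most a constant times their common value $(kK)^{3/2}/\rho^2$. This value is at least $k$, so
\[
V_n\le\E U\le c\min\{\sqrt{kKn},\ (kK)^{3/2}/\rho^2\}.\tag{8}
\]
\end{IEEEproof}

\emph{Proof of Proposition 6.}
\begin{IEEEproof}
With probability at least $1-2d(Kn)^{-3}$, we have $|\bar P_{jf}(m)-P_{jf}|\le\rad(m)$ for all $j$, $f$ and $m\le n$. Then $\Gamma_t\le P$, no round stalls, and Lemma 4 applies to every $x\in X_b$. On the same event $S_n\le Q_1+\one$, and the first sum in (2) is at most $c\sqrt{kKn\ln(Kn)}$. Off this event, both $\sum_t\ip{\hat\ell_t}{x_t-x}$ and $S_n$ are at most $kn$. Take expectations, using (6) and Lemma 3 for the regret, and the martingale bounds for (2) for the violation.
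\end{IEEEproof}

\subsection{The Stochastic Regime}

We allow contamination from the start, and write $C^{(i)}$ for the part of $C_n$ in block $i$.

Call a coordinate of $z$ \emph{free} if it is a channel in $\cK_*$ or a budget outside $J$, and \emph{pinned} otherwise. The \emph{gap} of $z=(x,w)$ is
\[
g(z)=\sum_{f\in\cK_0}\Delta_fx_f+\sum_{f\in\cK_1}\Delta_f(1-x_f)+4k\sum_{j\in J}\lambda_j(1-w_j).
\]
It is affine and nonnegative on the cube. For $x\in X$ we have $\ip{\mu}{x-x^*}=\ip{r}{x-x^*}-\ip{\lambda}{Px-b}$. Hence every $z\in\cZ(\Gamma,b')$ satisfies
\[
\ip{\mu}{x-x^*}=g(z)-\ip{\lambda}{(P-\Gamma)x+b'-b}.\tag{9}
\]
Write $g_t=g(z_t)$ and $\|\Gamma\|_\cS=\max_{j,\,f\in\cS}|\Gamma_{jf}|$.

\textbf{Lemma 5.} There are $\alpha,\epsilon_0\in(0,1/2)$ such that the following hold whenever $\Gamma\in[0,1]^{d\times K}$, $\|\Gamma-P\|_\cS\le\epsilon_0$ and $\|b'-b\|_\infty\le\epsilon_0$.
\begin{itemize}
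\item[(a)] The set $\cZ(\Gamma,b')$ has a unique point $u(\Gamma,b')$ of zero gap. Its free coordinates lie in $[\alpha,1-\alpha]$, and it is $\kappa$-Lipschitz in $\Gamma$ for $\|\cdot\|_\cS$.
\item[(b)] Every $z\in\cZ(\Gamma,b')$ satisfies $\|z-u(\Gamma,b')\|_1\le\kappa g(z)$.
\item[(c)] For each $\ell\in\mathbb R^K$ there is a vector $q$, orthogonal to differences of points of $\cZ(\Gamma,b')$, such that $\ell+q$ vanishes on the free coordinates and $\|q\|_\infty\le\kappa\max_{f\in\cS}|\ell_f|$.
\end{itemize}

\begin{IEEEproof}
Let $\mathcal T=\{v:Fv=0,\ v_f=0\text{ for }f\notin\cK_*\}$. This is the direction space of the smallest face of $X$ containing $x^*$. The map $v\mapsto(Pv)_J$ is injective on $\mathcal T$, because $x^*$ is a vertex of $X_b$. It is bijective because $\dim\mathcal T=|J|$. So $v\mapsto(\Gamma v)_J$ has a uniformly bounded inverse when $\epsilon_0$ is small.

A point has zero gap exactly when $x=x^*+v$ with $v\in\mathcal T$ and $(\Gamma x)_J=b'_J$. These equations have a unique solution, which depends smoothly on $b'$ and on the columns of $\Gamma$ in $\cS$. At $(P,b)$ its free coordinates lie in $(0,1)$. This proves (a).

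The equality constraints of $\cZ(\Gamma,b')$ have the matrix
\[
B=\begin{pmatrix}F&0\\ \Gamma&-4kI\end{pmatrix}.
\]
By the same injectivity, its free columns $B_{\rm free}$ have a uniformly bounded left inverse. Part (b) follows from $B(z-u)=0$, since the pinned part of $z-u$ has norm at most $\kappa g(z)$. For (c), take $q=-B^\top y$, where $y$ is the least-norm solution of $B_{\rm free}^\top y=\ell_{\rm free}$.
\end{IEEEproof}

For block $i$ of length $T$, put $\epsilon=T^{-0.3}$ and $m_T=\lceil T^{2/3}\rceil$. Let $\cG_i$ be the event that
\begin{itemize}
\item $\xi_{jf}\le\epsilon$ and $\eta_f(m_T)\le\epsilon$ for all $j$ and $f$; and
\item the block sums $\sum_t(A_t-x_t)$, $\sum_t(P_t-P)A_t$ and $\sum_t\Gamma_t(A_t-x_t)$ have sup norm at most $T^{0.7}$.
\end{itemize}
Call the block \emph{regular} if $\|b'-b\|_\infty\le\epsilon_0/2$. Call it \emph{warm} if every channel in $\cS$ was used at least $m_T$ times before it, and \emph{cold} otherwise.

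Finally, call the block \emph{long} if $T\ge T^\star$. Here $T^\star>2^{16}$ is an instance constant, chosen so that the finitely many inequalities of the form $\kappa T^{-a}\le1$, $a>0$, used in Lemmas 6--9 hold. The constants in those inequalities do not depend on $T^\star$. A long block has a predecessor, and we put $\cE_i=\cG_{i-1}\cap\cG_i$.

\textbf{Lemma 6.} We have $\Pr(\cG_i^c)\le\kappa T^{-2}$, and on $\cG_i$,
\[
\|Q_i\|_\infty+\Big\|\sum_t(P-\Gamma_t)x_t\Big\|_\infty\le\kappa T^{0.7}.\tag{10}
\]
If block $i$ is long, then $\Pr(\cE_i^c)\le\kappa T^{-3/2}$. On $\cE_i$ the block is regular, $b'=b-Q_{i-1}/T$, and no round stalls.

\begin{IEEEproof}
Lemma 1(a) gives $\Pr(\xi_{jf}>\epsilon)\le\kappa T^{-2}$. We have $\rad(m_T)=o(\epsilon)$ and $m_T\epsilon^2\ge T^{1/15}$. So the other conditions fail with superpolynomially small probability, by the Hoeffding and Azuma inequalities.

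On $\cG_i$, column $f$ of $\Gamma_t$ is within $\epsilon$ of that of $P$ once $N_{t,f}\ge m_T$. Hence $\|\sum_t(P-\Gamma_t)A_t\|_\infty\le Km_T+kT\epsilon$. Together with the three martingale bounds, this gives (10).

The bound on $\Pr(\cE_i^c)$ follows from (B1). On $\cG_{i-1}$, (B1) and (10) give $\|Q_{i-1}\|_\infty/T\le\kappa T^{-1/15}\le\epsilon_0/2$. Let $x'$ be the channel part of $u(P,b'-2k\epsilon\one)$. Whenever all entries of $\Gamma_t-P$ are at most $\epsilon$, we have $\Gamma_tx'<b'$, so the round does not stall.
\end{IEEEproof}

\textbf{Lemma 7.} For a long block,
\[
\E\Big[\ind\{\cE_i,\text{ warm}\}\sum_tg_t\Big]\le c\,\cH\ln T+c\,C^{(i)}+\kappa .
\]

\begin{IEEEproof}
Let $I_t$ indicate that the block is regular and that $\|\Gamma_s-P\|_\cS\le\epsilon$ for all $s\le t$. This indicator is nonincreasing and is determined before round $t$. It equals one throughout a warm block on $\cE_i$. So it suffices to bound $G=\E\sum_tI_tg_t$.

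Consider rounds with $I_t=1$. They do not stall, as the point $u(\Gamma_t,b'-\epsilon_0\one/2)$ shows. We use the comparators $u_t=u(\Gamma_t,b')$, which are determined before round $t$, and bound the terms of (4) in turn.

\emph{Step 1: loss.} Subtract (9) for $u_t$ from (9) for $z_t$. On $\cK_0$ the comparator vanishes. On $\cS$ the cost error is at most $\epsilon$, and Lemma 5(b) applies. Thus
\[
\ip{\mu}{z_t-u_t}\ge g_t-\kappa\epsilon g_t-\Lambda\sum_{f\in\cK_0}e_{t,f}x_{t,f}
\ge\tfrac12g_t-\Lambda\sum_{f\in\cK_0}e_{t,f}x_{t,f}.\tag{11}
\]

\emph{Step 2: penalty.} On pinned coordinates use (3). On free coordinates, convexity gives $\phi(u_{t,p})-\phi(z_{t,p})\le\kappa|u_{t,p}-z_{t,p}|\le\kappa g_t$. Since $g_t$ is bounded,
\[
\pen_t\le t^{-1/2}\Big(2\sum_{f\in\cK_0}\sqrt{x_{t,f}}+\kappa g_t^{2/3}\Big).\tag{12}
\]

\emph{Step 3: stability.} Suppose first that $\|z_t-u_t\|_1\le\alpha/2$. Then $\hat\ell_{t,f}\le2/\alpha$ on $\cS$. Apply (5) with the vector $q$ that Lemma 5(c) gives for $\hat\ell_t$; it satisfies $\|q\|_\infty\le\kappa$. The free coordinates then contribute nothing.

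For $t$ at least some instance constant $t_0$, the second argument of $h$ is at least $-1/2$ on $\cK_0$ and at most $1/2$ on $\cK_1\cup J$. Lemma 2 gives
\[
\stab_t\le t^{-1/2}\Big(16\sum_{f\in\cK_0}x_{t,f}^{3/2}(\hat\ell_{t,f}^2+\kappa)+\kappa\sum_{p\in\cK_1\cup J}(1-z_{t,p})^{4/3}\Big).
\]
Hence
\[
\E_t\stab_t\le t^{-1/2}\Big(16\sum_{f\in\cK_0}\sqrt{x_{t,f}}+\kappa g_t^{2/3}\Big).\tag{13}
\]
If instead $\|z_t-u_t\|_1>\alpha/2$, then $g_t\ge1/\kappa$, and (13) follows from $\E_t\stab_t\le\sqrt{kK/t}$. The rounds $t<t_0$ contribute at most $\kappa$ in total.

\emph{Step 4: movement.} Only free coordinates of $u_t$ move. Fix one, and write $a=u_{t-1,p}$, $a'=u_{t,p}$, $\varphi=D_\phi(\cdot,z'_{t-1,p})$ and $\delta=T^{-1/4}\le\alpha/2$. The function $\varphi$ is nonnegative, and $\varphi''=\phi''\le\kappa$ on $[\alpha/2,1-\alpha/2]$. Stepping a distance $\delta$ downhill from $a$ gives
\[
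0\le\varphi(a)-\delta|\varphi'(a)|+\kappa\delta^2 .
\]
Since $|a'-a|\le\kappa\epsilon\le\kappa\delta$, it follows that
\[
\varphi(a')-\varphi(a)\le|a'-a|\big(\varphi(a)/\delta+\kappa\delta\big).
\]
Multiply by $\sqrt{t-1}\le\delta^{-2}$ and sum over coordinates. We obtain
\[
\mov_t\le a_t(\Phi_{t-1}+1),\qquad a_t:=\kappa T^{1/4}\|u_t-u_{t-1}\|_1,\quad a_1:=0 .
\]
Each entry of $\Gamma_t$ in a column of $\cS$ is monotone and stays in an interval of length $2\epsilon$. By Lemma 5(a),
\[
\sum_tI_ta_t\le\kappa T^{1/4}\epsilon=\kappa T^{-0.05}\le\ln2 .
\]
The weights $\omega_t=\prod_{s\le t}(1+a_s)^{-1}$ therefore lie in $[1/2,1]$, and $\omega_t$ is determined before round $t$. Multiplying (4) by $\omega_t$ makes the potential telescope:
\[
\sum_tI_t\omega_t\ip{\hat\ell_t}{z_t-u_t}\le1+\sum_tI_t\omega_t(\pen_t+\stab_t).\tag{14}
\]

\emph{Step 5: self-bounding.} Take expectations in (14), and use (6) and (11)--(13). Replacing $\mu_t$ by $\mu$ costs at most $\chi_t$ in round $t$. This gives
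\[
\frac G4\le\E\sum_tI_t\Big(\Lambda\sum_{f\in\cK_0}e_{t,f}x_{t,f}+18\sum_{f\in\cK_0}\sqrt{\frac{x_{t,f}}t}+\frac{\kappa g_t^{2/3}}{\sqrt t}\Big)+C^{(i)}+\kappa .
\]
In the first term we may replace $x_{t,f}$ by $A_{t,f}$. Apply (1) and Lemma 1(b) with $y=\Delta_f/(16(1+\Lambda))$. Since $\sum_{f\in\cK_0}\Delta_fx_{t,f}\le g_t$, this term contributes at most $G/16+c\,\cH\ln T+\kappa$. For the other two terms, Young's inequality gives
\[
18\sqrt{\frac{x_{t,f}}t}\le\frac{\Delta_fx_{t,f}}{16}+\frac{1296}{t\Delta_f},\qquad
\frac{\kappa g_t^{2/3}}{\sqrt t}\le\frac{g_t}{16}+\frac{\kappa}{t^{3/2}} .
\]
Hence $G/4\le3G/16+c\,\cH\ln T+C^{(i)}+\kappa$, which proves the lemma.
\end{IEEEproof}

\textbf{Lemma 8.} For a long block,
\[
\E\Big[\ind\{\cE_i,\text{ cold}\}\sum_tg_t\Big]\le\kappa T^{0.7}\Pr(\text{cold})+C^{(i)}+\kappa .
\]

\begin{IEEEproof}
Let $I_t$ now indicate that the block is regular and cold, and that all entries of $\Gamma_t-P$ are at most $\epsilon$. Again $I_t$ is nonincreasing and determined before round $t$. It equals one throughout a cold block on $\cE_i$.

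Take $x'$ as in the proof of Lemma 6; it is determined before the block. Lemmas 3 and 4 and (6) give
\[
\E\sum_tI_t\ip{\mu}{x_t-x'}\le\kappa\sqrt T\,\Pr(\text{cold})+C^{(i)} .
\]
By (9), when $I_t=1$,
\[
g_t=\ip{\mu}{x_t-x'}+\ip{\lambda}{(P-\Gamma_t)x_t}+2k\epsilon\Lambda .
\]
On $\cG_i$, the last two terms sum to at most $\kappa T^{0.7}$ by (10), and they occur only in a cold block. Off $\cG_i$ they sum to at most $\kappa T$, and this event has probability at most $\kappa T^{-2}$.
\end{IEEEproof}

Put $G_i=\E[\ind\{\cE_i\}\sum_tg_t]$ for long blocks, and $G_i=0$ for the others.

\textbf{Lemma 9.} If blocks $i-1$ and $i$ are long, then $\Pr(\text{block }i\text{ is cold})\le\kappa(G_{i-1}+1)/T_{i-1}$.

\begin{IEEEproof}
Work on $\cE_{i-1}$, and let $\bar z$ be the average of $z_t$ over block $i-1$. Then $\bar z\in\cZ(P,b'')$, where $b''$ is that block's budget plus the average of $(P-\Gamma_t)x_t$. By Lemma 6, $\|b''-b\|_\infty\le\epsilon_0$. So Lemma 5 gives $\bar z_f\ge\alpha-\kappa g(\bar z)$ for $f\in\cS$.

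If this lower bound is at least $\alpha/2$, every $f\in\cS$ is used at least
\[
\alpha T_{i-1}/2-T_{i-1}^{0.7}\ge\alpha T_i^{3/4}/4\ge m_{T_i}
\]
times, and block $i$ is warm. Otherwise $\sum_tg_t=T_{i-1}g(\bar z)\ge T_{i-1}/\kappa$. Apply Markov's inequality and add $\Pr(\cE_{i-1}^c)$.
\end{IEEEproof}

\emph{Proof of Theorem 2.}
\begin{IEEEproof}
Lemmas 7--9 and (B1) show that, for consecutive long blocks,
\[
G_i\le c\,\cH\ln T_i+c\,C^{(i)}+\kappa+\kappa T_i^{-0.05}(G_{i-1}+1).
\]
Once $T_i$ exceeds a further instance constant, block $i-1$ is long and the factor $\kappa T_i^{-0.05}$ is at most $1/2$. Every shorter block has $G_i\le\kappa$. Summing and using (B3),
\[
\sum_iG_i\le c\,\cH\ln n+c\,C_n+\kappa\ln\ln n .\tag{15}
\]

It remains to pass from gaps to regret. With sums over the rounds of block $i$, define
\[
W_i=\sum_t\ip{\mu}{x_t-x^*}+\Big\langle\lambda,\ \sum_t(P-\Gamma_t)x_t-Q_{i-1}\Big\rangle .
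\]
For a long block on $\cE_i$, (9) and $b'-b=-Q_{i-1}/T_i$ give $W_i=\sum_tg_t$. In every case $|W_i|\le\kappa T_i^{4/3}$. Hence $\E W_i\le G_i+\kappa$ for all blocks, by Lemma 6.

Moreover, $\E\sum_t(P-\Gamma_t)x_t=\E Q_i$. So the terms involving $\lambda$ telescope in expectation. Only the residual of the last block remains, and its sup norm is at most $2^{16}k$. Together with (15), this yields
\[
\E\sum_{t=1}^n\ip{\mu}{x_t-x^*}\le c\,\cH\ln n+c\,C_n+\kappa\ln\ln n .\tag{16}
\]
In the stochastic regime the left side is $R_n$, and $C_n=0$.
\end{IEEEproof}

\subsection{The Contaminated Stochastic Regime and Hard Budgets}

\emph{Proof of Theorem 3.}
\begin{IEEEproof}
For every $x\in X_b$,
\[
\ip{\mu_t}{x_t-x}\le\ip{\mu}{x_t-x}+\chi_t\le\ip{\mu}{x_t-x^*}+\chi_t .
\]
Sum over $t$ and apply (16), which was proved for arbitrary losses.
\end{IEEEproof}

\emph{Proof of Corollary 5.}
\begin{IEEEproof}
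A slot uses at most $k$ of any resource, so no budget is exceeded. For the analysis, continue Algorithm 1 virtually after the silence begins, with losses equal to $\mu$ in the case of Theorems 2 and 3.

Suppose there are $s\ge1$ silent slots. Since $b_j\ge\rho$, some $j$ satisfies
\[
\rho s-k\le b_js-k<(S_{n-s})_j\le U+\rho s/2 .
\]
Thus $s\le2(U+k)/\rho$. Each silent slot changes the regret by at most $2k$. By (8), the total change is at most
\[
c\,(k/\rho)\min\{\sqrt{kKn},\ (kK)^{3/2}/\rho^2\}.
\]
Each of the three regret bounds absorbs this amount.
\end{IEEEproof}

\section{Proofs of the Lower Bounds}

Parts (a) and (b) adapt the change-of-measure arguments of \cite{ACFS02} and \cite{LR85}. Let $N_f$ count the uses of channel $f$ over the whole run. We use the inequality $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$ for Bernoulli distributions.

\emph{Proof of Theorem 4(a).}
\begin{IEEEproof}
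Put $\gamma=\rho/k$, $K'=K-k$, $b=k/2$ and $\epsilon=\frac1{48}\sqrt{K'/(kn)}\le\gamma$. There are $k$ cheap channels, with loss $1$ and cost $1/2-\gamma$. The other $K'$ channels have loss $0$ and Bernoulli costs of mean $1/2+\gamma-\epsilon\sigma_f$. The marks $\sigma_f\in\{0,1\}$ are drawn independently, each equal to one with probability $p=k/K'\le1/32$. The margin is $\rho$.

Fix the marks. Let $N_{\rm cheap}$ and $N_\sigma$ count the uses of cheap and of marked channels. The total loss is $N_{\rm cheap}$, and
\[
V_n\ge\E S_n=\gamma kn-2\gamma\,\E N_{\rm cheap}-\epsilon\,\E N_\sigma .
\]
Let $s=\min\{\sum_f\sigma_f,\ k/2\}$. A point of $X$ with mass $k/2-\epsilon s/(2\gamma)$ on cheap channels and mass at least $s$ on marked channels is feasible. Hence
\[
2\gamma R_n+V_n\ge\epsilon(ns-\E N_\sigma).
\]

Now average over the marks. The binomial variable $\sum_f\sigma_f$ has integer mean $k$, which is also its median. So $\E s\ge k/4$. Put $v_f=\E[N_f\mid\sigma_f=0]$, so that $\sum_fv_f\le kn/(1-p)\le2kn$. Pinsker's inequality gives
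\[
\E[N_f\mid\sigma_f=1]\le v_f+n\epsilon\sqrt{8v_f/3}.
\]
Therefore
\[
\E N_\sigma\le2pkn+pn\epsilon\sqrt{16K'kn/3}\le kn/8 .
\]
Some choice of marks thus has $2\gamma R_n+V_n\ge\epsilon kn/8\ge\sqrt{kKn}/400$.
\end{IEEEproof}

\emph{Proof of Theorem 4(b).}
\begin{IEEEproof}
The definition of $r$ gives
\[
R_n+\Lambda V_n\ge\E\sum_t\ip{r}{A_t-x^*}\ge\sum_{f\in\cK_0}\Delta_f\,\E N_f .\tag{17}
\]
Fix $f\in\cK_0$ with $\epsilon:=2\Delta_f/(1+\Lambda)\le1/8$. Lower the mean loss and all $d$ mean costs of $f$ by $\epsilon$, and denote quantities of the new instance by primes. Under the old multipliers, the reduced cost of $f$ becomes $-\Delta_f$.

Since $J\neq\emptyset$, the set $\cK_*$ is nonempty. By the bijection in the proof of Lemma 5, there is a vector $v$ supported on $\cK_*\cup\{f\}$ with $v_f=1$, $Fv=0$ and $(P'v)_J=0$. A small step from $x^*$ along $v$ is feasible, and $\ip{\mu'}{v}=-\Delta_f$. So the optimal values satisfy $\gamma:=\mathrm{OPT}-\mathrm{OPT}'>0$.

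Let $\bar\Lambda$ bound the $\ell_1$ norms of optimal budget multipliers for both instances, and define
\[
\Psi(x)=\ip{\mu'}{x}-\mathrm{OPT}'+\bar\Lambda\|[P'x-b]_+\|_\infty .
\]
Duality for the two programs gives $\Psi(x)\ge0$ and $\Psi(x)\ge\gamma-(1+\bar\Lambda)x_f$ on $X$. With $\bar A=\frac1n\sum_tA_t$,
\[
n\,\E'\Psi(\bar A)\le R_n'+\bar\Lambda\big(V_n'+O(\sqrt n)\big)=O(n^{3/4}).
\]
By Markov's inequality, the event $N_f\le\gamma n/(2+2\bar\Lambda)$ has probability $O(n^{-1/4})$ in the new instance. By (17), its probability tends to one in the original instance.

The KL divergence from the original law of the observations to the new one is therefore at least $(1/4-o(1))\ln n$. It is also at most $10(d+1)\epsilon^2\,\E N_f$. Substitute the resulting bound on $\E N_f$ into (17).
\end{IEEEproof}

\emph{Proof of Theorem 4(c).}
\begin{IEEEproof}
Take $K=2$, $k=d=1$ and $b=1/2$. Channel 1 has loss $0$ and Bernoulli$(1/2)$ costs $P_{t,1}$. Channel 2 has loss $1$ and cost $0$. Then $R_n=\E N_2$ and $S_n\ge\sum_t(P_{t,1}-1/2)-N_2$. By Khintchine's inequality,
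\[
R_n+V_n\ge\E\Big[\sum_t(P_{t,1}-\tfrac12)\Big]_+\ge\frac{\sqrt n}{4\sqrt2}\ge\frac{\sqrt n}6 .
\]
\end{IEEEproof}

\section{Conclusion}

One algorithm can keep the budget violation bounded while attaining the optimal order of regret both under jamming and in nondegenerate stochastic environments. It needs no knowledge of the regime, the gaps or the feasibility margin.

The algorithm does use the horizon. We have not optimized the constant $\kappa$ or the dependence of the violation on $k$, $K$ and $\rho$. Theorem 3 concerns the total contamination of the losses, which differs from the fixed-fraction model of \cite{ZHJW}. We also do not treat that paper's refined bounds for partial jamming, its policy regret against memory-bounded jammers, or its cooperative extension.

\end{document}
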